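# The Price of Scheduled Weight Norms: A High-Dimensional Lower Bound for Mano and Its Variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Several recent optimizers for large language models (LLMs) set the weight norms without consulting the gradient. Mano (Gu and Xie, 2026) does so implicitly: it never retracts, yet its initialization and hyperparameters determine the Frobenius norm of each weight matrix at every step. Its convergence theorem assumes that gradients stay at an angle from the weights. We determine what the norm constraint costs without that assumption.

Consider randomized first-order methods whose queries follow a predetermined schedule for the norms of $q$ parameter blocks. For smooth nonconvex objectives, fixed $q$, and dimension at least a polynomial in $1/\varepsilon$, reaching Euclidean gradient norm $\varepsilon$ takes $\Theta(\varepsilon^{-2q-2})$ queries with exact gradients and $\Theta(\varepsilon^{-2q-4})$ with bounded-variance noise. Unrestricted methods need only $\varepsilon^{-2}$ and $\varepsilon^{-4}$. We also obtain matching bounds when the schedule may be revised or followed approximately. The lower bound covers Mano with any momentum rule and any predetermined learning-rate and weight-decay schedules. The upper bound is attained by a different method in the same class.

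## 1. Introduction

The cost of LLM pretraining has made optimizer design an active subject again. AdamW rescales individual coordinates and Muon orthogonalizes whole matrices (Loshchilov and Hutter, 2019; Jordan et al., 2024). Mano projects the momentum onto a tangent space of the Oblique manifold and normalizes it, alternating between columns and rows. Gu and Xie (2026) report lower perplexity than both baselines.

Their Theorem 1 states an $O(T^{-1/2})$ bound on the expected squared gradient norm, with dimension-dependent constants. It concerns a version without momentum or rotation, and it requires each gradient column to keep an angle from the corresponding weight column. They leave momentum and broader regimes open. Since Mano takes Euclidean steps, one might hope that rotation, a better momentum rule, or a well-chosen schedule would recover the guarantees of stochastic gradient descent (SGD) without the angle condition.

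The obstacle is that Mano's weight norms do not depend on the objective. This alone does not prevent convergence, because a schedule can sweep through many norms. We therefore ask how fast the best method can be if its norms are scheduled and everything else is free. Our contributions are as follows.

- **A lower bound for the whole class.** In high dimension, each scheduled norm multiplies the complexity of smooth nonconvex optimization by a factor of order $L\Delta/\varepsilon^2$, where $L$ is the smoothness constant and $\Delta$ the initial gap. With exact gradients, one scheduled norm already squares the complexity. The method may use randomness, unlimited memory and an unrestricted output.
- **A matching upper bound.** A simple method in the class attains this complexity, up to constants depending only on the number of blocks.
- **The amount of feedback required.** Both bounds extend to $k$ adaptively chosen schedules, followed up to a tolerance $\delta$. At zero tolerance, matching SGD in high dimension requires of order $L\Delta/\varepsilon^2$ schedules.

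| Constraint on one $m\times n$ matrix | Exact gradients | Noisy gradients |
|---|---|---|
| None (previously known) | $T^{-1/2}$ | $T^{-1/4}$ |
| Scheduled Frobenius norm (includes rotating Mano) | $T^{-1/4}$ | $T^{-1/6}$ |
| Scheduled column norms (includes static Mano) | $T^{-1/(2n+2)}$ | $T^{-1/(2n+4)}$ |

*Table 1. Optimal worst-case gradient norm for each class after $T$ queries, with $n$ fixed and $m$ at least a polynomial in $T$.*

## 2. Related Works

We discuss optimizers that control weight norms, and then the lower-bound techniques on which we build.

### 2.1 Norm Control in LLM Pretraining

The effect of orthogonal updates on weight norms is well understood (Heo et al., 2021; Kosson et al., 2024), and our Proposition 1 is an instance of that calculation. Nora uses row-wise tangent updates, and its authors note the uniform growth of its row norms (Yuan et al., 2026). Hyperball fixes Frobenius norms explicitly (Wen et al., 2025). Hägele et al. (2026) find experimentally that learnable magnitudes improve on fixed ones.

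Convergence results for such methods usually measure a projected or Riemannian gradient (Yuan et al., 2026; Yang and Lai, 2026). We measure the full gradient, as Gu and Xie do.

### 2.2 Lower Bounds in Nonconvex Optimization

Carmon et al. (2020) and Arjevani et al. (2023) proved the $\varepsilon^{-2}$ and $\varepsilon^{-4}$ lower bounds, which SGD matches (Ghadimi and Lan, 2013). These are the strongest earlier bounds we know that apply to our whole class. Bounds for particular normalized updates, such as that of Zhang and Lin (2026), instead exhibit losses in the dimension dependence.

The closest work on limited adaptivity is Zhou et al. (2025), where entire queries are submitted in batches. In our model only $q$ numbers per query are committed in advance.

We borrow the hiding of successive random directions from Carmon et al., and the Bernoulli masking of new directions from Arjevani et al. Hidden paths appear in Vavasis (1993) and Bubeck and Mikulincer (2020). The new ingredient is a uniformly smooth objective that reveals each direction only near one specified point, and whose specified points can be steered.

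## 3. Preliminaries

Write $\theta=(\theta^{(0)},\theta^{(1)},\dots,\theta^{(q)})$ with $q\ge1$. Block $0$ is unconstrained and may be empty. It can hold, for example, the embeddings that Mano leaves to AdamW. Parameter norms are Euclidean or Frobenius, while Jacobians and Hessians carry the operator norm. The map

$$\rho(\theta)=(\|\theta^{(1)}\|,\dots,\|\theta^{(q)}\|)$$

is $1$-Lipschitz.

Fix an initial point $\theta_0$. An instance is *admissible* if $f(\theta)=\mathbb E f(\theta;\xi)$ has an $L$-Lipschitz gradient, $f(\theta_0)-\inf f\le\Delta$, and

$$\mathbb E\nabla f(\theta;\xi)=\nabla f(\theta),\qquad \mathbb E\|\nabla f(\theta;\xi)-\nabla f(\theta)\|^2\le\sigma^2 .$$

A query at $\theta$ returns $f(\theta;\xi)$ and $\nabla f(\theta;\xi)$ for a fresh sample $\xi$.

For an $m\times n$ weight matrix with $m,n\ge2$, Mano's update is

$$\theta_{t+1}=(1-\eta_t\lambda_t)\theta_t-0.2\,\eta_tU_t. \tag{1}$$

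On a column step, each column of the momentum is projected orthogonally to the corresponding column of $\theta_t$ and rescaled to length $\sqrt m$. The result is $U_t$. A row step does the same with rows and length $\sqrt n$. Where this recipe divides by zero, we allow any orthogonal vector of the required length. *Rotating* Mano alternates the two steps, and *static* Mano uses only column steps.

## 4. Methodology

We first isolate the constraint shared by all versions of (1). We then construct the hard objective and the matching optimizer.

### 4.1 Norm-Scheduled Optimization

**Definition.** A possibly randomized method is *$(k,\delta)$-scheduled* if it obeys the following rules, whatever the oracle returns.

1. Before its first query, it chooses a sequence $r_0,r_1,\ldots\in\mathbb R^q_{\ge0}$.
2. Its query $\theta_t$ satisfies $\|\rho(\theta_t)-r_t\|\le\delta$.
3. At most $k-1$ times, at moments of its choosing, it may replace the unused part of the sequence using everything it has observed.

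Its final output is unrestricted.

**Proposition 1.** *Suppose $\eta_t$ and $\lambda_t$ are chosen before the run, possibly at random and separately for each matrix. For any momentum rule and any order of row and column steps, update (1) is $(1,0)$-scheduled with one block per matrix. Static Mano is $(1,0)$-scheduled with one block per column.*

*Proof.* Both kinds of step have $\langle U_t,\theta_t\rangle=0$ and $\|U_t\|^2=mn$. Hence

$$\|\theta_{t+1}\|^2=(1-\eta_t\lambda_t)^2\|\theta_t\|^2+0.04\,\eta_t^2mn .$$

For static Mano the same identity holds in each column, with $m$ in place of $mn$. ∎

### 4.2 Hard Instance Design

In the chain of Carmon et al., the next direction is revealed whenever the latest coordinate is large, whatever the other coordinates are. To exploit a norm schedule, we must confine that information to a small ball. The gradient must remain large outside the ball, and the Hessian must stay bounded as the chain grows.

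**Notations.** Fix $N\ge1$ and $\tau=1/(8N)$. Choose two $C^\infty$ functions once and for all:

- a step $\psi$ that equals $0$ on $(-\infty,2]$ and $1$ on $[3,\infty)$, with $\psi'>0$ on $(2,3)$ and $\psi(5/2)=1/2$;
- a bump $\beta\ge0$ with compact support in $(-2,5/2)$, with $\beta'\ge0$ on $(-\infty,2]$ and $\beta'=1$ on $[-1,2]$.

Define $\nu$ by $\nu(0)=\nu'(0)=0$ and $\nu''(y)=2(1-\psi(1+y/\tau))$. Then

$$\nu(y)=y^2\ \text{ for }y\le\tau,\qquad 0\le\nu'\le4\tau\le\tfrac12\ \text{ on }[0,\infty),\qquad \nu\le\tfrac1N\ \text{ on }[0,2]. \tag{2}$$

For an absolute constant $A$ chosen in the proof, set

$$\varphi(y)=-A\,\psi\!\left(\tfrac{y+5}{3}\right),\qquad \chi(y)=1-\psi(2+2y),\qquad \omega(y)=(1-\psi(y))\nu(y)+\psi(y)(y-4)^2 .$$

**The path.** Let $u_1,\dots,u_N$ be orthonormal. Let $a_1,\dots,a_N$ have norm at most $1$ and be orthogonal to every $u_i$. We call $(u_i,a_i)$ the $i$-th *link* and $P_j=\sum_{i\le j}(4u_i+a_i)$ the $j$-th *vertex*. The $u_i$ carry the hidden information, and the $a_i$ will steer the block norms.

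**The objective.** Write $y_i=\langle u_i,x\rangle$ and $\psi_i=\psi(y_i)$. For $0\le J\le N$ define

$$
\begin{aligned}
W_J&=1+\sum_{i\le J}\psi_i(1-\psi_i), &
z_J&=x-\sum_{i\le J}(y_iu_i+\psi_ia_i),\\
V_J&=\Big(W_J^2+\|z_J\|^2+\sum_{i\le J}\omega(y_i)\Big)^{1/2}, &
E_J&=\sum_{i\le J}\varphi(y_i)+V_J-V_0,\\
B_J&=\sum_{j\le J}\beta(y_j)\,\chi\Big(\sum_{i<j}(1-\psi_i)\Big), &
H_J&=(1-\psi(V_J))B_J .
\end{aligned}
$$

In particular $V_0=\sqrt{1+\|x\|^2}$. Let $D$ be a large absolute multiple of $N$, and let $\xi\sim\mathrm{Bernoulli}(p)$ with $0<p\le1$. Put

$$F_J(x;\xi)=V_0+\big(1-\psi(\|x\|/D)\big)E_J-\frac{\xi}{p}H_J,\qquad F(x)=\mathbb E F_N(x;\xi). \tag{3}$$

The function $F_J$ depends only on the first $J$ links. The $\varphi$ terms reward completed links, and $V_J$ pulls the point toward the path. The term $W_J$ flattens $V_J$ when many links are half completed, which keeps the Hessian bounded. Only $H_J$ reveals a new direction.

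Call $x$ *$j$-blind* if $\|x\|>3D$, or if $y_i<\tau$ for all $i>j$.

**Lemma 2 (Path forcing).** *There are absolute constants $A$, $D/N$ and $C_0\ge1$ such that, for every choice of links:*

*(a) $\|\nabla^2F\|\le C_0$, $\ \|\nabla H_N\|\le C_0$, and $F(0)-\inf F\le C_0N$.*

*(b) $\|\nabla F(x)\|\ge1/2$ whenever $y_N<2$ or $\|x\|\ge2D$.*

*(c) If $j<N$ and $x$ is $j$-blind, then $F_N(\cdot;\xi)=F_{j+1}(\cdot;\xi)$ near $x$. Both also equal $F_j(\cdot;\xi)$ near $x$, unless $\xi=1$ and $\|x-P_j\|<5$.*

Thus a method that cannot guess the $u_i$ must visit the vertices in order. Our path will repeatedly move to a random vector of block norms and stay there for many links. The method can learn where it needs to query, but it must wait for its schedule to arrive there.

### 4.3 The Sweep Optimizer

Throughout, let

$$K=\frac{L\Delta}{\varepsilon^2},\qquad S=1+\frac{\sigma^2}{\varepsilon^2},\qquad \Lambda=\frac{K}{k\,(1+L\delta/\varepsilon)} .$$

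> **Algorithm 1 (Sweep).** Set $\eta=\varepsilon/(9L)$, $I=\lceil36K\rceil$, $M=\lceil256S\rceil$ and $w=\lceil I/k\rceil$. Starting from $\theta_0$, perform $I$ outer steps in groups of at most $w$.
>
> At the start of a group, with current point $\theta_*$, let $\Omega=\{r\in\mathbb R^q_{\ge0}:\|r-\rho(\theta_*)\|\le2w\eta\}$. Choose a maximal set $\mathcal N\subset\Omega$ that contains $\rho(\theta_*)$ and has pairwise distances greater than $\delta+\eta/2$. Schedule repeated passes through $\mathcal N$, listing each element $M$ times per pass. Each pass performs one outer step:
>
> 1. At an element within $\delta$ of $\rho(\theta)$, query the current point $\theta$ a total of $M$ times and average the gradients to get $\hat g$. In the other slots, make any permitted query.
> 2. Set $\theta'=\theta-\eta\hat g/\|\hat g\|$, or $\theta'=\theta$ if $\hat g=0$.
> 3. Rescale the blocks of $\theta'$, moving by at most $\eta/2$, so that its norms are within $\delta$ of $\mathcal N$. This is the next point.
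>
> If $k\ge I$, instead use the constant schedule $\rho(\theta)$ for each outer step and omit the rescaling. Output the starting point of a uniformly random outer step.

### 4.4 Theoretical Analysis

**Lower bound.** The proofs of Lemma 2 and of both theorems are in Appendix A. The constants $c,C>0$ are absolute.

**Theorem 3 (Cost of scheduled norms).** *Suppose $K\ge C$,*

$$T\le c\,SK\max\{1,c\Lambda\}^{q},$$

*and block $1$ has dimension at least $CK^5\log(K(T+1))$. For every $\theta_0$ and every $(k,\delta)$-scheduled method making $T$ queries, there is an admissible instance on which, with probability at least $1/2$, all queries and the output satisfy $\|\nabla f\|\ge4\varepsilon$.*

**Upper bound.** The same expression is attainable in every dimension.

**Theorem 4 (Convergence of Sweep).** *For $K\ge1$, Algorithm 1 is $(k,\delta)$-scheduled and makes at most*

$$C\,SK\max\{1,C\Lambda\}^{q}$$

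*queries. On every admissible instance its output satisfies $\mathbb E\|\nabla f(\hat\theta)\|\le\varepsilon$.*

Take $k=1$ and $\delta=0$, fix $q,L,\Delta,\sigma$, and solve for $\varepsilon$. For large $T$, and block $1$ of dimension at least a polynomial in $T$, the optimal worst-case expected gradient norm has order

$$\frac{\sqrt{L\Delta}}{T^{1/(2q+2)}}+\left(\frac{\sigma^2(L\Delta)^{q+1}}{T}\right)^{1/(2q+4)} .$$

This gives Table 1.

## 5. Theoretical Ablations

We now apply the theorems to individual design choices. All statements concern the worst case in the dimensions of Theorem 3.

**Does rotation help?** It lowers $q$ from the number of columns to the number of matrices, and so removes most of the cost of the norm constraint. The remaining cost is still polynomial. Even for one matrix, no dimension-free guarantee for (1) on noisy admissible instances can improve on $\min_t\mathbb E\|\nabla f(\theta_t)\|^2=O(T^{-1/3})$, whereas SGD achieves $O(T^{-1/2})$.

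**Does a different momentum help?** It cannot evade the bound. Proposition 1 covers Nesterov momentum, the projected buffer tested by Gu and Xie, and any preconditioner applied before the projection. Averaging or rescaling the final weights is also covered, since the output is unrestricted.

**Does tuning help?** A search over $k$ runs, each configured from the results of the earlier ones, is $(k,0)$-scheduled. For fixed $q$ and $k\le K$, the optimal total cost in this class is $\Theta(SK(K/k)^q)$. Any fixed number of runs therefore leaves the exponent unchanged.

**Does a looser constraint help?** A tolerance $\delta\le\varepsilon/L$ changes $\Lambda$ by at most a factor of two. With a single schedule, recovering the complexity of SGD requires $\delta=\Omega(\Delta/\varepsilon)$.

**Can dimension factors absorb the loss?** Not uniformly in $q$. For fixed $q,L,\Delta$, the noiseless hard instances fit in dimension $d=O(\varepsilon^{-10}\log(1/\varepsilon))$. This excludes a query bound $O(d^{a}\varepsilon^{-b})$ for $(1,0)$-scheduled methods whenever $10a+b<2q+2$.

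## 6. Conclusion

**Limitations.** The hard objectives are artificial and high-dimensional, so the results do not conflict with Mano's reported performance on LLMs. They do not address Riemannian stationarity, or losses invariant to rescaling each block. Implementations that add a constant to the normalizing denominator, or that skip zero columns, are covered only to the extent that their norms stay within $\delta$ of a schedule. Tightness holds for the scheduled class, and Mano itself may be slower.

**Summary.** Mano's update fixes one norm per weight matrix. For general smooth objectives in high dimension, each such norm costs a factor of order $L\Delta/\varepsilon^2$. A guarantee for Mano that matches SGD must therefore restrict the objective, as the angle condition does, or let the norms respond to the gradient.

## References

- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
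- Bubeck, Mikulincer (2020). How to trap a gradient flow. *COLT*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cutkosky, Mehta (2020). Momentum improves normalized SGD. *ICML*.
- Ghadimi, Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*
- Gu, Xie (2026). Mano: Restriking manifold optimization for LLM training. arXiv:2601.23000.
- Hägele, Hernández-Cano, Kosson, Jaggi (2026). Improving neural network training by decoupling the magnitude and direction of weight vectors. arXiv:2606.25971.
- Heo et al. (2021). AdamP: Slowing down the slowdown for momentum optimizers on scale-invariant weights. *ICLR*.
- Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- Kosson, Messmer, Jaggi (2024). Rotational equilibrium: How weight decay balances learning across neural networks. *ICML*.
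- Loshchilov, Hutter (2019). Decoupled weight decay regularization. *ICLR*.
- Vavasis (1993). Black-box complexity of local minimization. *SIAM J. Optim.*
- Wen et al. (2025). The Hyperball optimizer, as cited by Gu and Xie (2026).
- Yang, Lai (2026). Manifold constrained steepest descent for smooth and closed-set optimization. arXiv:2601.21487.
- Yuan, Zou, Wang, Liu, Nie (2026). Nora: Normalized orthogonal row alignment for scalable matrix optimizer. arXiv:2605.03769.
- Zhang, Lin (2026). The row normalization puzzle in Muon. arXiv:2609.39114.
- Zhou, Han, Takeda, Sugiyama (2025). The adaptive complexity of finding a stationary point. *COLT*; arXiv:2505.09045.

## Appendix A. Proofs

We prove the lemma first, then the two theorems. The absolute constants $c$ and $C$ may change from line to line.

### A.1 Proof of Lemma 2

We omit the subscript $N$, write $\partial_i$ for the derivative along $u_i$, and put $\bar\psi=\psi(1-\psi)$.

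A nonnegative function $g$ on $\mathbb R$ with $|g''|\le C$ satisfies $(g')^2\le2Cg$, as one sees by minimizing its quadratic upper bound. The functions $\psi$, $1-\psi$, $\bar\psi$ and $\omega$ are nonnegative, with second derivatives bounded independently of $N$. Since $\min\{\psi,1-\psi\}\le2\bar\psi$, we obtain

$$(\psi')^2+(\bar\psi')^2\le C\bar\psi\le C(1-\psi),\qquad(\omega')^2\le C\omega. \tag{4}$$

**Step 1: derivatives of $V$.** We have $1\le W\le V$ and $\|z\|\le V$, and $z$ is orthogonal to every $u_i$. The Jacobian of $z$ is

$$G=\mathrm{Id}-\sum_iu_iu_i^\top-\sum_i\psi'(y_i)a_iu_i^\top .$$

The last sum has squared Frobenius norm at most $\sum_i\psi'(y_i)^2$. Thus (4) gives $\|G\|^2+\|\nabla W\|^2\le CW$. Differentiating $V^2/2$ once and twice gives

$$V\nabla V=W\nabla W+G^\top z+\tfrac12\sum_i\omega'(y_i)u_i, \tag{5}$$

$$V\nabla^2V+\nabla V\nabla V^\top=\nabla W\nabla W^\top+G^\top G+\sum_i\Big[W\bar\psi''(y_i)-\psi''(y_i)\langle z,a_i\rangle+\tfrac12\omega''(y_i)\Big]u_iu_i^\top .$$

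By (4), $\sum_i\omega'(y_i)^2\le CV^2$, so (5) yields $\|\nabla V\|\le C\sqrt W$. Each bracket is at most $CV$ in absolute value and the $u_i$ are orthonormal, so $\|\nabla^2V\|\le C(W+V)/V\le C$. Finally, $Gu_i=-\psi'(y_i)a_i$, so (5) also gives $|\partial_iV|\le C$.

**Step 2: derivatives of $H$.** On the support of the $j$-th summand of $B$, we have $y_j<5/2$ and $\sum_{i<j}(1-\psi_i)\le1/2$. The first condition gives $1-\psi_j>1/2$, so these supports are pairwise disjoint.

On that support, $\sum_{i<j}(1-\psi_i)$ has bounded gradient by (4). Its Hessian is diagonal in the $u_i$ with bounded entries. Hence $B$, $\nabla B$ and $\nabla^2B$ are bounded.

The factor $1-\psi(V)$ is locally constant unless $V\le3$, in which case $W\le3$. By Step 1 its first two derivatives are bounded. Therefore $|H|+\|\nabla H\|+\|\nabla^2H\|\le C$.

None of these constants depends on $A$ or $D$. Since $\psi'$ has a positive minimum on $[7/3,8/3]$, we can now fix $A$ so that

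$$\varphi'(y_i)+\partial_iV-\partial_iH\le-1\qquad\text{whenever }y_i\in[2,3]. \tag{6}$$

**Step 3: the cutoff.** Put $x^\perp=x-\sum_iy_iu_i$. Then $V$ and $V_0$ are the norms of the vectors $(W,z,(\sqrt{\omega(y_i)})_i)$ and $(1,x^\perp,(|y_i|)_i)$. Since $\big|\sqrt{\omega(y)}-|y|\big|\le4$,

$$|V-V_0|\le N/4+N+4\sqrt N\le6N .$$

The same bound holds for every $V_J$. As $H_J\ne0$ requires $V_J<3$, every $H_J$ vanishes for $\|x\|\ge9N$. Together with Step 1, we also have $|E|\le CN$, $\|\nabla E\|\le C\sqrt N$ and $\|\nabla^2E\|\le C$.

Next we bound the radial derivative of $E$. The functions $y\psi'(y)$, $y\bar\psi'(y)$ and $y\varphi'(y)$ are bounded. In particular, $|\langle\nabla W,x\rangle|\le CN$ and $\|Gx-z\|\le CN$. The quantity $\frac12y\omega'(y)-\omega(y)$ is zero for $y\le\tau$, bounded on $[\tau,3]$, and equal to $4(y-4)$ for $y\ge3$. At each $y_i$ it is therefore at most $CV$ in absolute value. Using (5) and $W^2\le2NV$,

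$$V\langle\nabla V,x\rangle=\|z\|^2+\sum_i\omega(y_i)+O(NV)=V^2+O(NV).$$

Since $\langle\nabla V_0,x\rangle=V_0-1/V_0$, it follows that $|\langle\nabla E,x\rangle|\le CN$.

Let $D\ge9N$. For $\|x\|\ge2D$, equation (3) gives

$$\langle\nabla F,x\rangle\ge\|x\|-1-|\langle\nabla E,x\rangle|-\tfrac{\|x\|}{D}\psi'\!\left(\tfrac{\|x\|}{D}\right)|E|\ge\|x\|-CN,$$

with $C$ independent of $D$. Fix $D/N$ so large that the right side is at least $\|x\|/2$. This proves (b) for $\|x\|\ge2D$.

The cutoff factor in (3) has gradient $O(1/D)$ and Hessian $O(1/D^2)$, so $\|\nabla^2F\|\le C$. Also $F(0)\le1$ and $F\ge-CN$. This proves (a).

**Step 4: the gradient for $\|x\|<2D$.** Here $F=\sum_i\varphi(y_i)+V-H$. Assume $y_N<2$. If some $y_i\in[2,3]$, then (6) proves (b).

Otherwise all $\psi_i$ are locally equal to $0$ or $1$. Let $j$ be the first index with $y_j<2$. Near $x$ we have $W=1$ and $B=\beta(y_j)$, so

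$$\nabla F=\sum_i\varphi'(y_i)u_i+\big(1+\psi'(V)\beta(y_j)\big)\nabla V-(1-\psi(V))\beta'(y_j)u_j. \tag{7}$$

Consider the test vector

$$v=z+\sum_{y_i\le0}y_iu_i+\sum_{y_i>3}(y_i-4)u_i .$$

By (2) and (5),

$$V^2=1+\|v\|^2+\sum_{0<y_i<2}\nu(y_i)\le\|v\|^2+2,\qquad\langle\nabla V,v\rangle=\|v\|^2/V .$$

The first term of (7) has nonnegative inner product with $v$, because $\varphi'\le0$ and $\varphi'$ vanishes outside $(1,4)$. So does the last term, including its sign, because $\beta'(y_j)\ge0$ and $\langle u_j,v\rangle\le0$. Hence $\langle\nabla F,v\rangle\ge\|v\|^2/V$. There are two cases.

- If $\|v\|\ge1$, then $\|\nabla F\|\ge\|v\|/\sqrt{\|v\|^2+2}\ge1/\sqrt3$.
- If $\|v\|<1$, then $V<2$ and $y_j\in(-1,2)$. Now (7) gives $\partial_jF=\varphi'(y_j)+\nu'(y_j)/(2V)-1\le-3/4$.

This completes (b).

**Step 5: locality.** If $\|x\|>3D$, every $F_J(\cdot;\xi)$ equals $V_0$ near $x$.

Otherwise $y_i<\tau$ for all $i>j$, throughout a neighborhood of $x$. For these indices, $\psi_i=\varphi(y_i)=0$ and $\omega(y_i)=y_i^2$. For $J\ge j$ we have $\|z_j\|^2=\|z_J\|^2+\sum_{j<i\le J}y_i^2$, so $V_J=V_j$ and $E_J=E_j$. The summands of $B$ beyond index $j+1$ vanish, since $\psi_{j+1}=0$. Therefore, near $x$,

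$$F_N=F_{j+1}=F_j-\frac\xi p\,\beta(y_{j+1})\,\chi\Big(\sum_{i\le j}(1-\psi_i)\Big)\big(1-\psi(V_j)\big).$$

The last term can be nonzero only where $\xi=1$, $V_j<3$ and $\sum_{i\le j}(1-\psi_i)<1/2$. At such a point $\psi_i>1/2$, and so $(y_i-4)^2\le2\omega(y_i)$, for all $i\le j$. In the decomposition

$$x-P_j=\Big[z_j+\sum_{i\le j}(y_i-4)u_i\Big]-\sum_{i\le j}(1-\psi_i)a_i,$$

the bracket has squared norm at most $2(V_j^2-1)\le16$, and the last sum has norm at most $1/2$. The extra term thus vanishes outside the ball of radius $9/2$ around $P_j$. This proves (c). ∎

### A.2 Proof of Theorem 3

We treat the deterministic and stochastic settings together. The former is the case $p=1$.

**Scaling.** Set

$$h=\frac{8C_0\varepsilon}{L},\qquad N_0=\Big\lfloor\frac{K}{64C_0^2}\Big\rfloor,\qquad\frac1p=1+\frac{\sigma^2}{64C_0^2\varepsilon^2},\qquad f(\theta;\xi)=8\varepsilon h\,F_N\Big(\frac{\theta-\theta_0}{h};\xi\Big).$$

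For $N\le N_0$, Lemma 2(a) bounds the smoothness constant by $L$, the gap by $64C_0^2\varepsilon^2N/L\le\Delta$, and the variance by $64C_0^2\varepsilon^2(1-p)/p=\sigma^2$. So the instance is admissible. We also have $N_0\ge cK$, $1/p\ge cS$ and $\nabla f=8\varepsilon\nabla F$.

Write $x_0,\dots,x_{T-1}$ for the queries and $x_T$ for the output, in the coordinates $x=(\theta-\theta_0)/h$.

**The random path.** In each block $b\ge1$, choose a unit vector $e_b$ with $\theta_0^{(b)}=\|\theta_0^{(b)}\|e_b$. Identify their span with $\mathbb R^q$.

If $N_0<8k$, take $N=N_0$ and all $a_i=0$. Otherwise put

$$w=\lfloor N_0/(8k)\rfloor,\qquad N=8kw,\qquad R=37+\delta/h .$$

Let $Z$ be a maximal subset of $\{\frac w2e_1+\zeta:\zeta\in\mathbb R^q_{\ge0},\ \|\zeta\|\le\frac w2\}$ with pairwise distances at least $2R$. Balls of radius $2R$ around $Z$ cover this set. Comparing volumes gives

$$|Z|\ge\max\{1,w/(8R)\}^q\ge\max\{1,c\Lambda\}^q. \tag{8}$$

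Divide the links into $4k$ *phases* of length $2w$, and draw $\zeta_1,\dots,\zeta_{4k}$ independently and uniformly from $Z$. In phase $s$, the first $w$ links have $a_i=\zeta_s/w$ and the last $w$ have $a_i=0$.

In both cases, let $d_0=\lceil18(D/\tau)^2\log(4N(T+1))\rceil$. Since $D/\tau=O(N^2)$, the dimension assumption provides $Nd_0$ orthonormal vectors in block $1$ that are orthogonal to $e_1$. Split them into $N$ groups of size $d_0$. Let $u_i$ be the sum of group $i$ with independent uniform signs, divided by $\sqrt{d_0}$.

**An idealized run.** Keep a counter starting at $j_0=0$. Set $j_{t+1}=j_t+1$ if

$$j_t<N,\qquad\xi_t=1,\qquad\|x_t-P_{j_t}\|<5,$$

and set $j_{t+1}=j_t$ otherwise. Answer query $t$ using $F_{j_{t+1}}$ in place of $F_N$.

Let $\mathcal F_t$ record the method's random seed, $\xi_0,\dots,\xi_{t-1}$, the counters $j_0,\dots,j_t$, and the first $j_t$ links. It determines $x_t$ and the schedule in force at time $t$. The event $\{j_t=j\}$ depends only on the seed, the earlier samples and the first $j$ links. Consequently, given $\mathcal F_t$, the following variables retain their original joint law:

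- the $u_i$ with $i>j_t$;
- the $\zeta_s$ of phases with no revealed link;
- the samples $\xi_{t'}$ with $t'\ge t$.

If $\|x_t\|\le3D$ and $i>j_t$, Hoeffding's inequality gives

$$\Pr(\langle u_i,x_t\rangle\ge\tau\mid\mathcal F_t)\le\exp\!\Big(-\frac{d_0\tau^2}{18D^2}\Big)\le\frac1{4N(T+1)} .$$

So with probability at least $3/4$, every $x_t$ is $j_t$-blind. On this event, Lemma 2(c) and induction on $t$ show that the idealized and real runs coincide.

**The counter is slow.** We claim that $\Pr(j_T=N)\le1/4$ in the idealized run.

Suppose first that $N_0<8k$. Then $\Lambda\le K/k\le C$, so for small $c$ the hypothesis reads $T\le cSK\le N/(4p)$. Since $\mathbb Ej_T\le pT$, Markov's inequality proves the claim.

Now suppose $N_0\ge8k$. Put $\bar r_s=\rho(\theta_0)/h+\zeta_1+\dots+\zeta_s$, and let $(2s-1)w\le j<2sw$. The vector $\rho(\theta_0/h+P_j)$ equals $\bar r_s$ except in its first coordinate, which is $(\bar r_{s,1}^2+16j)^{1/2}$. As $\bar r_{s,1}\ge sw/2\ge j/4$, the discrepancy is at most $8j/\bar r_{s,1}\le32$. Because $\rho$ is $1$-Lipschitz, each of the last $w$ increments of phase $s$ requires a time $t$ with

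$$\xi_t=1\qquad\text{and}\qquad\|r_t/h-\bar r_s\|<32+5+\delta/h=R. \tag{9}$$

The queries of phase $s$ are those made while $(2s-2)w\le j_t<2sw$. Let $\ell=w|Z|/(8p)$. Call a phase *cheap* if it is completed in at most $\ell$ queries, with no schedule replacement between them.

Condition on $\mathcal F_t$, on the event that phase $s$ starts at time $t$. The current schedule and $\bar r_{s-1}$ are then fixed, while $\zeta_s$ is uniform on $Z$. By the separation of $Z$, each entry of this schedule satisfies the distance condition in (9) for at most one value of $\zeta_s$. Among its next $\lfloor\ell\rfloor$ entries, the expected number satisfying (9) is therefore at most $p\ell/|Z|=w/8$. A cheap phase needs $w$ such entries, so each phase is cheap with probability at most $1/8$.

The expected number of cheap phases is at most $k/2$. With probability at least $3/4$, fewer than $2k$ phases are cheap. At most $k-1$ phases contain a schedule replacement. On this event, completing all $4k$ phases would require at least $k$ phases with more than $\ell$ queries each. By (8),

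$$k\ell=\frac{kw|Z|}{8p}\ge cSK\max\{1,c\Lambda\}^q\ge T,$$

so this is impossible. The claim follows.

**Conclusion.** With probability at least $1/2$, the two runs coincide, every $x_t$ is $j_t$-blind, and $j_T<N$. Each $x_t$ then has $y_N<\tau$ or $\|x_t\|>3D$. Lemma 2(b) gives $\|\nabla f\|\ge4\varepsilon$ at all queries and at the output. Averaging over the finitely many choices of links yields one instance with this property. ∎

### A.3 Proof of Theorem 4

**Feasibility and cost.** If $k\ge I$, the algorithm uses $I$ schedules and $IM\le CSK$ queries.

Suppose $k<I$. There are $\lceil I/w\rceil\le k$ groups, and $w\le2I/k$. Each outer step moves by at most $3\eta/2$, so $\rho(\theta')\in\Omega$ throughout a group. By maximality, $\rho(\theta')$ is within $\delta+\eta/2$ of some $r\in\mathcal N$.

Rescaling blocks moves a point by exactly the distance between its old and new norm vectors, where a zero block may be given any direction. Moving the norms toward $r$ therefore implements step 3. This makes step 1 possible in the next pass. It is possible in the first pass because $\rho(\theta_*)\in\mathcal N$.

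If $2w\eta\le\delta+\eta/2$, then $|\mathcal N|=1$. Otherwise a volume comparison gives

$$|\mathcal N|\le\Big(1+\frac{4w\eta}{\delta+\eta/2}\Big)^q\le\Big(\frac{6w\eta}{\delta+\eta/2}\Big)^q\le(C\Lambda)^q .$$

There are $I$ passes of $M|\mathcal N|$ queries each, which gives the stated total.

**Descent.** We use the usual estimate for normalized steps (Cutkosky and Mehta, 2020). For $g=\nabla f(\theta)$,

$$\langle g,\hat g/\|\hat g\|\rangle\ge\|\hat g\|-\|\hat g-g\|\ge\|g\|-2\|\hat g-g\| .$$

This also holds for $\hat g=0$ if the left side is read as zero. Accounting for the rescaling, the next point $\theta^+$ satisfies

$$f(\theta^+)\le f(\theta)-\tfrac\eta2\|g\|+2\eta\|\hat g-g\|+\tfrac98L\eta^2 .$$

Take expectations, use $\mathbb E\|\hat g-g\|\le\sigma/\sqrt M$, and sum over the $I$ outer steps. We obtain

$$\mathbb E\|\nabla f(\hat\theta)\|\le\frac{2\Delta}{I\eta}+\frac{4\sigma}{\sqrt M}+\frac94L\eta\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4=\varepsilon .\qquad\blacksquare$$
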